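\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\okra}[1]{\left( #1 \right)}
\newcommand{\kwad}[1]{\left[ #1 \right]}
\newcommand{\klam}[1]{\left\{ #1 \right\}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\boole}[1]{{\bf 1}{\klam{#1}}}
\newcommand{\mean}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Universal Densities Exist for Quantum Sources \\
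  of Finite Relative Entropy Rate \\
  on Every Separable von Neumann Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
  D\k{e}bowski showed that universal coding of stationary ergodic
  processes does not require a finite alphabet, since a finite
  reference measure is enough. We show that universal coding and
  testing of quantum sources do not require a finite dimension. Fix a
  von Neumann algebra with separable predual, of any type, and a
  faithful normal reference state. Consider the stationary sources
  whose relative entropy rate with respect to the powers of this state
  is finite. We prove that a single source approximates each of them
  with relative entropy $o(n)$. Next, for an arbitrary sequence of sets
  of normal alternatives, there is a single sequence of observables
  whose threshold tests are as good, on the exponential scale, as any
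  tests designed for a known source from this class. For the ergodic
  sources in the class, we prove the Stein lemma with the strong
  converse against the powers of the reference state. This is a
  noncommutative counterpart, in the mean, of Barron's equipartition
  theorem. Moreover, their relative entropy rate can be estimated
  almost surely from the outcomes of one fixed single-site
  measurement. As consequences, we obtain universal Gibbs-preserving
  conversion of such ergodic sources, universal compression in infinite
  dimension under a finite cross entropy, and a quantum version of
  Kieffer's criterion for universal codes.
  \\[1ex]
  \textbf{Keywords}: universal coding; quantum relative entropy; Stein
  lemma; ergodic sources; von Neumann algebras
\end{abstract}

\end{titlepage}

\section{Introduction}
\label{secIntroduction}

Consider a source that emits a stationary sequence of quantum systems
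in an unknown, possibly entangled, state. If each system has a finite
dimension then, for several basic tasks, not knowing the state costs
nothing in the first order:
\begin{itemize}
\item One sequence of subspaces compresses all memoryless sources
  \cite{JHHH98}, and even all ergodic sources \cite{KaltchenkoYang03},
  whose entropy rate is below a given level.
\item One sequence of states approximates all memoryless sources with a
  sublinear relative entropy \cite{Hayashi10}.
\item The quantum Stein lemma \cite{HiaiPetz91,OgawaNagaoka00} holds
  for an ergodic source tested against a product state \cite{BSS04},
  which extends the quantum Shannon-McMillan theorem \cite{BKSS04}. The
  tests can be chosen without knowing the source \cite{BDKSSS08}.
\item The optimal rate of work can be extracted from an unknown
  memoryless source \cite{WatanabeTakagi25}.
\end{itemize}
Recent papers treat universal tests also for almost memoryless sources
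and for composite alternatives
\cite{Datta26,LamiRegulaTakagi26,GirardiOthers26,Maximally26}. The usual
tools of this area, such as the method of types, pinching, and the
Schur-Weyl duality, give bounds that depend on the dimension. Yet
already a mode of light has infinite dimension, and the local
observables of a quantum field form a von Neumann algebra of type III.
On general von Neumann algebras, the Stein lemma and the equipartition
property are available for a known memoryless source
\cite{JOPS12,FawziGaoRahaman22}, lately also with composite
alternatives \cite{BerghGaoRahaman26,Gao26}. To our knowledge, the case
of a general ergodic source has been open there, whether the source is
known or not.

Some restriction is needed, since universal codes fail already for
classical sources over a countably infinite alphabet \cite{Kieffer78}.
Our starting point is the paper of D\k{e}bowski \cite{Debowski23}; see
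also an earlier construction by Ryabko \cite{Ryabko08}. It shows that
the finite alphabet can be replaced by a finite reference measure $\mu$
on a countably generated space. Mixing finite-alphabet codes over all
quantization levels gives a density $R_\mu$ such that
$n^{-1}\log R_\mu(X_{1:n})$ tends to the relative entropy rate, for
every ergodic process for which this rate is finite. This suggests that
a reference state might replace the finite dimension in the same way.

Three obstacles stand in the way. First, there may be no quantization,
because a von Neumann algebra need not be generated by an increasing
sequence of finite-dimensional subalgebras. Second, the classical
argument uses Barron's equipartition theorem \cite{Barron85}, which is
proved by conditioning on the past, and quantum sources have no
conditional densities. Third, the function $R_\mu$ plays two roles. It
defines a measure that is close to all sources, and it is a statistic
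that tells them from the reference measure. Without commutativity, the
first object is a state and the second one is an observable, and we
cannot pass between them by dividing densities.

In this paper, we overcome these obstacles. Let $\sigma$ be a faithful
normal state on a von Neumann algebra with separable predual. Let
$\mathbb{S}(\sigma)$ be the class of stationary sources $\omega$ whose
relative entropy rate $d_\sigma(\omega)$ with respect to
$\sigma^{\otimes n}$ is finite. The main results are as follows.
\begin{itemize}
\item There is a source $\rho$ such that $D(\omega_n\|\rho_n)=o(n)$ for
  all $\omega\in\mathbb{S}(\sigma)$ (Theorem \ref{theoSource}). Here
  information projections take the place of histograms.
\item For every sequence of sets of normal alternatives, there are
  observables $W_n$, which we call universal densities, whose threshold
  tests match the error exponents of all tests tailored to a known
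  $\omega\in\mathbb{S}(\sigma)$ (Theorem \ref{theoDensity}). We assume
  no convexity, symmetry, or tensor structure of the alternatives. The
  proof rests on a dimension-free inequality, which bounds the price of
  universal testing by the redundancy of universal coding (Proposition
  \ref{theoOneShot}).
\item For the alternatives $\sigma^{\otimes n}$ and an ergodic
  $\omega\in\mathbb{S}(\sigma)$, the growth rate of $1+W_n$ tends to
  $d_\sigma(\omega)$ in the mean, and the Stein lemma holds with the
  strong converse (Theorem \ref{theoAEP}). The direct part is proved by
  filtering a state with a polynomial in an ergodic average. It uses
  neither the finite-dimensional nor the memoryless case, so it also
  gives a short proof of the results of \cite{BKSS04,BSS04} for chains.
\end{itemize}

Subsequently, we give some applications. For ergodic sources, the rate
$d_\sigma(\omega)$ has a strongly consistent estimator that only needs
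one fixed measurement repeated on single systems (Theorem
\ref{theoEstimator}). One sequence of channels that preserve the
reference states converts every ergodic source of a larger finite rate
into a given ergodic target (Theorem \ref{theoConversion}). On a
separable Hilbert space, we obtain a quantum version of Kieffer's
criterion \cite{Kieffer78} and universal compression of ergodic sources
with a finite cross entropy (Theorems \ref{theoKieffer} and
\ref{theoCompression}).

The paper is organized in this way. Section \ref{secPreliminaries}
fixes the setting and collects the tools. Section \ref{secMain} proves
the three main theorems. Section \ref{secApplications} deals with
estimation and conversion, whereas Section \ref{secExamples}
specializes the results to particular algebras and alternatives. Open
problems are listed in Section \ref{secConclusion}.

\section{Preliminaries}
\label{secPreliminaries}

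In this section we introduce quantum sources and two notions of
universality. We also prove three elementary lemmas in the generality
that we need.

\subsection{General setting}
\label{secSetting}

We refer to \cite{Takesaki} for von Neumann algebras. All states and
positive functionals are normal unless we say otherwise. They carry the
topology of pointwise convergence, except where the norm is mentioned.
A test is an element $T$ of the algebra with $0\le T\le 1$. Spectral
projections are written as $\boole{X\ge\lambda}$. Logarithms are
natural.

Let $D(\psi\|\phi)\in[0,\infty]$ be the Araki relative entropy of two
states. It equals $\tr\psi(\log\psi-\log\phi)$ for density operators
and the Kullback-Leibler divergence for commutative algebras. We will
use the following standard properties, see \cite[Chapter
5]{OhyaPetz93}.
\begin{enumerate}
\item[(D1)] $D$ is jointly lower semicontinuous and $D(\psi\|\psi)=0$.
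\item[(D2)] $D$ does not increase under restriction to a von Neumann
  subalgebra.
\item[(D3)] If $\phi'\le K\phi$ then
  $D(\psi\|\phi)\le D(\psi\|\phi')+\log K$.
\item[(D4)] For a finite mixture $\bar\psi=\sum_i p_i\psi_i$, we have
  the Donald identity
  \begin{align}
    \sum_i p_iD(\psi_i\|\phi)
    =D(\bar\psi\|\phi)+\sum_i p_iD(\psi_i\|\bar\psi).
  \end{align}
\item[(D5)] For a state $\psi$ on a tensor product, with marginals
  $\psi_1,...,\psi_m$, we have
  \begin{align}
    D(\psi\|\phi_1\otimes\cdots\otimes\phi_m)
    =D(\psi\|\psi_1\otimes\cdots\otimes\psi_m)
    +\sum_{i=1}^m D(\psi_i\|\phi_i).
  \end{align}
\end{enumerate}

Throughout the paper, $\M$ is a von Neumann algebra that is separable,
meaning that its predual is separable, and $\sigma$ is a faithful state
on $\M$, called the reference state. These correspond to the countably
generated space and the finite reference measure of \cite{Debowski23}.
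We write $\M_n$ for the $n$-th von Neumann tensor power of $\M$ and we
put $\sigma_n:=\sigma^{\otimes n}$. For $a\in\M_k$, we denote the
ergodic averages
\begin{align}
  A_Na:=\frac{1}{N}\sum_{i=0}^{N-1}
  1^{\otimes i}\otimes a\otimes 1^{\otimes(N-1-i)}\in\M_{N+k-1}.
\end{align}

\begin{definition}
  A stationary source $\omega$ is a sequence of states $\omega_n$ on
  $\M_n$ such that
  $\omega_{n+1}(x\otimes 1)=\omega_{n+1}(1\otimes x)=\omega_n(x)$. We
  often write $\omega(x)$ for $\omega_n(x)$. The source is called
  ergodic if for every $k$ and every self-adjoint $a\in\M_k$,
  \begin{align}
    \label{Ergodic}
    \lim_{n\to\infty}\omega\okra{(A_na-\omega(a))^2}=0.
  \end{align}
\end{definition}

By (D5), the sequence $D(\omega_n\|\sigma_n)$ is superadditive. Hence
there exists the relative entropy rate
\begin{align}
  \label{Rate}
  d_\sigma(\omega):=\lim_{n\to\infty}\frac{D(\omega_n\|\sigma_n)}{n}
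  =\sup_{n\ge 1}\frac{D(\omega_n\|\sigma_n)}{n}\in[0,\infty].
\end{align}
It corresponds to $-h_\mu$ in the notation of \cite{Debowski23}. The
rate is lower semicontinuous by (D1). It is also affine, since for a
mixture of two states, the last sum in (D4) lies between $0$ and
$\log 2$ by (D3). We write $\mathbb{S}(\sigma)$ for the class of
stationary sources with $d_\sigma(\omega)<\infty$ and
$\mathbb{E}(\sigma)$ for the class of its ergodic members.

\subsection{Universal sources and densities}
\label{secUniversal}

The two roles of a classical universal density lead to two definitions.

\begin{definition}
  A stationary source $\rho$ is called universal for a class of
  stationary sources if for every $\omega$ in this class,
  \begin{align}
    \lim_{n\to\infty}D(\omega_n\|\rho_n)/n=0.
  \end{align}
\end{definition}

For a non-empty set $\F$ of positive functionals and $X\ge 0$, let us
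write $\F(X):=\sup_{\tau\in\F}\tau(X)$. If $\F$ consists of alternative
states and $T$ is a test then $\F(T)$ is the worst-case probability of
a false acceptance.

\begin{definition}
  \label{defiDensity}
  Let $\F_n$ be non-empty sets of positive functionals on $\M_n$.
  Positive elements $W_n\in\M_n$ with $\F_n(W_n)\le 1$ are called
  universal densities against $(\F_n)$ if for every
  $\omega\in\mathbb{S}(\sigma)$, all real numbers $r'<r$, and all tests
  $T_n\in\M_n$ with $\F_n(T_n)\le e^{-nr}$, we have
  \begin{align}
    \label{UniDensity}
    \liminf_{n\to\infty}
    \kwad{\omega\okra{\boole{W_n\ge e^{nr'}}}-\omega(T_n)}\ge 0.
  \end{align}
\end{definition}
\noindent
\emph{Remark:} By the Markov inequality,
$\F_n(\boole{W_n\ge e^{nr'}})\le e^{-nr'}$. Thus one measurement of
$W_n$ does, at all exponents at once and with an arbitrarily small loss
of exponent, whatever can be done by tests that depend on $\omega$.

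\subsection{Three one-shot lemmas}
\label{secLemmas}

Let $\N$ be any von Neumann algebra. For a state $\psi$ and a positive
functional $\phi$ on $\N$, we put
\begin{align}
  \Delta(\psi,\phi):=\max_{0\le T\le 1}\kwad{\psi(T)-\phi(T)}
  =(\psi-\phi)_+(1)\in[0,1].
\end{align}
The maximum is attained at the support projection of the positive part
$(\psi-\phi)_+$. The first lemma is a form of the substate theorem
\cite{JRS09}.

\begin{lemma}
  \label{theoSubstate}
  For states $\psi,\phi$ and $K>1$, we have
  $\Delta(\psi,K\phi)\le(D(\psi\|\phi)+1)/\log K$. Hence for $x\ge 0$,
  \begin{align}
    \label{Substate}
    \psi(x)\le K\phi(x)+\norm{x}\frac{D(\psi\|\phi)+1}{\log K}.
  \end{align}
  Moreover, the sets $\klam{\psi:D(\psi\|\phi)\le L}$ with $L<\infty$
  are compact.
\end{lemma}
\begin{proof}
  Let $T$ be the optimal projection and $p:=\psi(T)$. Then
  $p\ge\Delta(\psi,K\phi)$ and $\phi(T)\le p/K$. By (D2),
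  $D(\psi\|\phi)\ge p\log K+(1-p)\log(1-p)\ge p\log K-1$. For the last
  claim, recall that the set of all states, normal or not, is compact.
  A limit $\psi$ of states from the level set satisfies
  (\ref{Substate}) with $L$ in place of $D(\psi\|\phi)$, for all $K$.
  So $\psi(x_\alpha)\to 0$ whenever $x_\alpha\downarrow 0$, that is,
  $\psi$ is normal. It belongs to the level set by (D1).
\end{proof}

The second lemma is a vector version of the smoothing argument of Datta
and Renner \cite{DattaRenner09}.

\begin{lemma}
  \label{theoSmoothing}
  For a state $\psi$ and a positive functional $\phi$, there are
  vectors $\eta,\eta'$ in a normal representation of $\N$ such that
  \begin{align}
    \psi=\scal{\eta}{\cdot\,\eta},
    \qquad
    \psi':=\scal{\eta'}{\cdot\,\eta'}\le\phi,
    \qquad
    \norm{\eta-\eta'}^2\le\Delta(\psi,\phi).
  \end{align}
  In particular, $\norm{\eta'}\le 2$ and
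  $\norm{\psi-\psi'}\le 3\sqrt{\Delta(\psi,\phi)}$.
\end{lemma}
\begin{proof}
  Put $\chi:=(\psi-\phi)_+$, so that $\psi\le\phi+\chi$. Take the
  direct sum of the GNS representations of $\phi$ and $\chi$, with
  cyclic vectors $\xi_\phi$ and $\xi_\chi$. The vector
  $\xi_\phi\oplus\xi_\chi$ represents $\phi+\chi$. By the commutant
  Radon-Nikodym theorem, there is a contraction $c$ in the commutant
  such that $\eta:=c(\xi_\phi\oplus\xi_\chi)$ represents $\psi$. Let
  $\eta':=c(\xi_\phi\oplus 0)$. For $x\ge 0$, we have
  $\psi'(x)=\|cx^{1/2}(\xi_\phi\oplus 0)\|^2\le\phi(x)$, whereas
  $\norm{\eta-\eta'}^2\le\chi(1)$. Finally,
  $\norm{\psi-\psi'}\le\norm{\eta-\eta'}(\norm{\eta}+\norm{\eta'})$.
\end{proof}

The third lemma lets us take unions of noncommuting tests by
thresholding their sum. This device is known from
\cite{HarrowLinMontanaro17}, see also \cite{AnshuJainWarsi19}.

\begin{lemma}
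  \label{theoUnion}
  Let $T$ be a test, let $\lambda,\Lambda>0$, and let $X\ge\Lambda T$.
  For every state $\psi$,
  \begin{align}
    \psi(\boole{X\ge\lambda})\ge\psi(T)-2\sqrt{\lambda/\Lambda}.
  \end{align}
\end{lemma}
\begin{proof}
  Put $Q:=\boole{X\ge\lambda}$. Since
  $(1-Q)T(1-Q)\le\lambda/\Lambda$, the triangle inequality for the GNS
  vector $\eta$ of $\psi$ gives
  $\sqrt{\psi(T)}=\|T^{1/2}\eta\|\le\sqrt{\psi(Q)}+\sqrt{\lambda/\Lambda}$.
  The claim follows because $t\mapsto t^2$ is increasing and
  $2$-Lipschitz on $[0,1]$.
\end{proof}

\section{Main results}
\label{secMain}

In this section, we construct a universal source, we convert it into
universal densities, and we identify their growth rate. As in
\cite{Debowski23}, we use the weights $w_l:=\frac{1}{l+1}-\frac{1}{l+2}$
for $l\ge 0$, which sum to $1$.

\subsection{Universal source}
\label{secSource}

A histogram is the distribution that is closest to the reference
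measure, in relative entropy, among those with given probabilities of
bins. This description makes sense without bins. We replace the
constraint on bins by a small ball in the predual, and we adapt
Csisz\'ar's Pythagorean inequality for information projections
\cite{Csiszar75}.

\begin{lemma}
  \label{theoProjection}
  For each $k\ge 1$, there is a countable set $\mathcal{C}_k$ of states
  on $\M_k$ such that $\inf_{\chi\in\mathcal{C}_k}D(\psi\|\chi)=0$ for
  every state $\psi$ with $D(\psi\|\sigma_k)<\infty$.
\end{lemma}
\begin{proof}
  Take a countable norm-dense set of states on $\M_k$. In the set of
  states, consider the closed norm balls $B$ with these centers and
  rational radii, keeping only those on which $D(\cdot\|\sigma_k)$ is
  finite somewhere. Each $B$ is convex and closed under pointwise
  convergence. By Lemma \ref{theoSubstate} and (D1),
  $D(\cdot\|\sigma_k)$ attains its minimum over $B$ at some $\chi_B$.
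  Let $\mathcal{C}_k$ consist of these states.

  Let $\psi\in B$ with $D(\psi\|\sigma_k)<\infty$ and put
  $\psi_t:=t\psi+(1-t)\chi_B\in B$. By (D4) and by the minimality of
  $\chi_B$,
  \begin{align}
    tD(\psi\|\psi_t)
    &\le tD(\psi\|\sigma_k)+(1-t)D(\chi_B\|\sigma_k)-D(\psi_t\|\sigma_k)
      \nonumber\\
    &\le t\kwad{D(\psi\|\sigma_k)-D(\chi_B\|\sigma_k)}.
  \end{align}
  Dividing by $t$ and letting $t\downarrow 0$, we obtain by (D1)
  \begin{align}
    \label{Pythagoras}
    D(\psi\|\chi_B)\le D(\psi\|\sigma_k)-D(\chi_B\|\sigma_k).
  \end{align}
  Now take balls $B\ni\psi$ with radii tending to $0$. Then
  $\chi_B\to\psi$, so the right hand side of (\ref{Pythagoras}) has a
  non-positive upper limit by (D1).
\end{proof}

A state $\chi$ on $\M_k$ induces the stationary source of independent
blocks with a random phase,
\begin{align}
  \chi^\infty_n(x):=\frac{1}{k}\sum_{i=0}^{k-1}
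  \chi^{\otimes m}\okra{1^{\otimes i}\otimes x\otimes
  1^{\otimes(mk-n-i)}},
\end{align}
where $m$ is any integer with $mk\ge n+k$. Let us enumerate the
elements of all sets $\mathcal{C}_k$ as $\chi_0,\chi_1,...$ and define
\begin{align}
  \label{Mixture}
  \rho:=\sum_{l=0}^\infty w_l\,\chi_l^\infty.
\end{align}

\begin{theorem}
  \label{theoSource}
  The stationary source $\rho$ is universal for $\mathbb{S}(\sigma)$.
\end{theorem}
\begin{proof}
  Let $\omega\in\mathbb{S}(\sigma)$, so that all
  $D(\omega_n\|\sigma_n)$ are finite by (\ref{Rate}). Fix $k$ and
  $\chi=\chi_l\in\mathcal{C}_k$, and put $m:=\ceil{n/k}$. The state
  $\rho_n$ dominates $w_l/k$ times the restriction of
  $\chi^{\otimes m}$ to the first $n$ sites. We apply (D3) and (D2),
  and then (D5) twice:
  \begin{align}
    D(\omega_n\|\rho_n)-\log\frac{k}{w_l}
    &\le D(\omega_{mk}\|\chi^{\otimes m})
      =D(\omega_{mk}\|\omega_k^{\otimes m})+mD(\omega_k\|\chi)
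      \nonumber\\
    &=D(\omega_{mk}\|\sigma_{mk})-mD(\omega_k\|\sigma_k)
      +mD(\omega_k\|\chi).
  \end{align}
  Hence
  \begin{align}
    \limsup_{n\to\infty}\frac{D(\omega_n\|\rho_n)}{n}
    \le d_\sigma(\omega)-\frac{D(\omega_k\|\sigma_k)}{k}
    +\frac{D(\omega_k\|\chi)}{k}.
  \end{align}
  The infimum of the last term over $\chi\in\mathcal{C}_k$ is $0$ by
  Lemma \ref{theoProjection}. It remains to let $k\to\infty$.
\end{proof}

\subsection{Universal densities}
\label{secDensity}

The next proposition turns a state into a test. It says that a single
test is nearly optimal for all states that are not too far from a given
one in relative entropy. The proof combines a minimax argument, which is
usual for composite hypotheses, cf.\ \cite{GirardiOthers26}, with
Maurey's sampling method \cite{Pisier81}.

\begin{proposition}
  \label{theoOneShot}
  Let $\phi$ be a state and $\F$ be a non-empty set of positive
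  functionals on a von Neumann algebra. Let $\beta>0$, $K>1$, and
  $0<\epsilon\le 1$. Denote the optimal acceptance probability
  \begin{align}
    g(\psi):=\max\klam{\psi(T'):0\le T'\le 1,\ \F(T')\le\beta}.
  \end{align}
  There is a test $T$ with $\F(T)\le 5K\epsilon^{-4}\beta$ such that
  for every state $\psi$,
  \begin{align}
    \label{OneShot}
    \psi(T)\ge g(\psi)-6\sqrt{\frac{D(\psi\|\phi)+1}{\log K}}-3\epsilon.
  \end{align}
\end{proposition}
\begin{proof}
  The tests with a given bound on $\F$ form a non-empty convex
  $\sigma$-weakly compact set. In particular, $g(\psi)$ is attained.
  Let $\mathcal{T}$ be this set for the bound $5K\epsilon^{-4}\beta$
  and put
  \begin{align}
    c(\psi):=g(\psi)-6\sqrt{\Delta(\psi,K\phi)}-3\epsilon.
  \end{align}
  By Lemma \ref{theoSubstate}, it is enough to find $T\in\mathcal{T}$
  with $\psi(T)\ge c(\psi)$ for all $\psi$. Suppose that there is none.
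  By compactness, there is none already for some finite family
  $\psi_1,...,\psi_J$. Then the compact convex set of vectors
  $(\psi_j(T)-c(\psi_j))_{j\le J}$, $T\in\mathcal{T}$, misses the
  non-negative orthant. Strict separation gives a probability vector
  $(p_j)$ such that, for $\bar\psi:=\sum_jp_j\psi_j$,
  \begin{align}
    \label{Separation}
    \bar\psi(T)<\sum_jp_jc(\psi_j)\text{ for all }T\in\mathcal{T}.
  \end{align}

  We will refute (\ref{Separation}) with a random test. Put
  $m:=\ceil{4K/\epsilon^2}\le 5K/\epsilon^2$, draw independent indices
  $j_1,...,j_m$ from $(p_j)$, and let
  $\hat\psi:=m^{-1}\sum_{i}\psi_{j_i}$. We first show that $\hat\psi$
  is close to $\bar\psi$. Write $\Delta_j:=\Delta(\psi_j,K\phi)$. Lemma
  \ref{theoSmoothing} gives positive functionals $\psi_j'\le K\phi$
  with $\psi'_j(1)\le 4$ and $\|\psi_j-\psi_j'\|\le 3\sqrt{\Delta_j}$.
  By the Schwarz inequality,
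  \begin{align}
    \abs{\psi_j'(x)}^2\le\psi_j'(1)\psi_j'(x^*x)\le 4K\phi(x^*x).
  \end{align}
  So $\psi_j'(x)=\scal{v_j}{x\xi_\phi}$ for some vectors $v_j$ in the
  GNS space of $\phi$ with $\norm{v_j}^2\le 4K$. The norm of a
  functional $\scal{v}{\cdot\,\xi_\phi}$ is at most $\norm{v}$, and the
  variance of the mean of $v_{j_1},...,v_{j_m}$ is at most
  $4K/m\le\epsilon^2$. Therefore
  \begin{align}
    \label{Covering}
    \mean\|\hat\psi-\bar\psi\|\le 6\sum_jp_j\sqrt{\Delta_j}+\epsilon.
  \end{align}

  Next, let $T_j$ attain $g(\psi_j)$ and put
  $Q:=\boole{\sum_{i=1}^mT_{j_i}\ge\epsilon^2}$. By the Markov
  inequality, $\F(Q)\le m\beta/\epsilon^2$, so $Q\in\mathcal{T}$. By
  Lemma \ref{theoUnion}, $\psi_{j_i}(Q)\ge g(\psi_{j_i})-2\epsilon$ for
  each $i$. Hence
  \begin{align}
    \bar\psi(Q)\ge\frac{1}{m}\sum_{i=1}^mg(\psi_{j_i})-2\epsilon
    -\|\hat\psi-\bar\psi\|.
  \end{align}
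  In view of (\ref{Covering}), we get
  $\mean\,\bar\psi(Q)\ge\sum_jp_jc(\psi_j)$, which contradicts
  (\ref{Separation}).
\end{proof}

\begin{theorem}
  \label{theoDensity}
  Universal densities exist against every sequence of non-empty sets
  $\F_n$ of normal positive functionals on $\M_n$.
\end{theorem}
\begin{proof}
  Let $(q_l,k_l)_{l\ge 0}$ enumerate the pairs of a rational number and
  a positive integer. Let $T_{n,l}$ be the test given by Proposition
  \ref{theoOneShot} for
  \begin{align}
    \phi=\rho_n,\quad \F=\F_n,\quad \beta=e^{-nq_l},\quad
    K=e^{n/k_l},\quad \epsilon=1/k_l,
  \end{align}
  where $\rho$ is the source (\ref{Mixture}). We define
  \begin{align}
    W_n:=\sum_{l=0}^n\Lambda_{n,l}T_{n,l},
    \qquad
    \Lambda_{n,l}:=\frac{w_l}{5k_l^4}\,e^{n(q_l-1/k_l)}.
  \end{align}
  Then $\F_n(W_n)\le\sum_lw_l\le 1$.

  Take $\omega$, $r'<r$, and $T_n$ as in Definition \ref{defiDensity}.
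  Fix $l$ such that $r'+1/k_l<q_l\le r$. Since
  $\F_n(T_n)\le e^{-nq_l}$, Lemma \ref{theoUnion} and inequality
  (\ref{OneShot}) yield for $n\ge l$,
  \begin{align}
    \omega\okra{\boole{W_n\ge e^{nr'}}}
    \ge\omega(T_n)
    -6\sqrt{\frac{k_l(D(\omega_n\|\rho_n)+1)}{n}}
    -2\sqrt{\frac{e^{nr'}}{\Lambda_{n,l}}}
    -\frac{3}{k_l}.
  \end{align}
  The first root tends to $0$ by Theorem \ref{theoSource}, and the
  second one by the choice of $l$. Since $k_l$ can be taken arbitrarily
  large, we obtain (\ref{UniDensity}).
\end{proof}

\subsection{Asymptotic equipartition}
\label{secAEP}

Theorem \ref{theoDensity} reduces the unknown source to a known one. It
remains to find what can be achieved for a known ergodic source against
$\sigma_n$. We first express the rate through local observables.

\begin{lemma}
  \label{theoMinorants}
  Let $\B$ be a $\sigma$-weakly dense unital $*$-subalgebra of $\M$ and
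  let $\B_k\subset\M_k$ be its algebraic tensor powers. There are
  countable sets $\mathcal{A}_k\subset\B_k$ of self-adjoint elements
  such that for every state $\psi$ on $\M_k$,
  \begin{align}
    \label{Minorants}
    \frac{D(\psi\|\sigma_k)}{k}=\sup_{a\in\mathcal{A}_k}\psi(a).
  \end{align}
  Consequently, $d_\sigma(\omega)=\sup_k\sup_{a\in\mathcal{A}_k}\omega(a)$
  for every stationary source $\omega$.
\end{lemma}
\begin{proof}
  The function $f(\psi):=D(\psi\|\sigma_k)/k$ is convex by (D4) and
  lower semicontinuous by (D1). By the Hahn-Banach theorem, it is the
  supremum of its continuous affine minorants. On states, these have
  the form $\psi\mapsto\psi(a)$ with a self-adjoint $a\in\M_k$.

  Fix such a minorant $a$ and $\epsilon>0$. By the Kaplansky density
  theorem, there is a net of self-adjoint $b_\alpha\in\B_k$ with
  $\norm{b_\alpha}\le\norm{a}$ that converges strongly to $a$. If
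  $f(\psi)>\norm{a}$ then obviously $\psi(b_\alpha)\le f(\psi)$.
  Otherwise, inequality (\ref{Substate}) gives
  \begin{align}
    \psi(b_\alpha-a)\le\psi(\abs{b_\alpha-a})
    \le K\sigma_k(\abs{b_\alpha-a})
    +2\norm{a}\frac{k\norm{a}+1}{\log K}.
  \end{align}
  For a large $K$ and then for all large $\alpha$, the right hand side
  is below $\epsilon$. Thus $b_\alpha-\epsilon$ is eventually a
  minorant, whereas $\psi(b_\alpha)\to\psi(a)$ for every $\psi$. So $f$
  is the supremum of the minorants from $\B_k$. They are continuous on
  the separable metric space of states with the norm distance. By the
  Lindel\"of property, countably many of them have the same supremum.
\end{proof}

Here is the idea of the next proof. If $\omega_n$ cannot be told from
$\sigma_n$ with exponent $r$ then some functional below
$e^{nr}\sigma_n$ overlaps with $\omega_n$. The overlap may be small, so
we amplify it with a polynomial in an ergodic average. The degree of the
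polynomial does not depend on $n$, and modular theory shows that the
domination worsens only by a constant factor.

\begin{proposition}
  \label{theoDirect}
  Let $\omega$ be an ergodic source and let $r<d_\sigma(\omega)$. There
  are tests $T_n$ with $\sigma_n(T_n)\le e^{-nr}$ and $\omega(T_n)\to 1$.
\end{proposition}
\begin{proof}
  For $r<0$ we take $T_n=1$, so let $r\ge 0$. It suffices to show that
  $\Delta(\omega_n,e^{nr}\sigma_n)\to 1$, since then the optimal tests
  have both required properties. Suppose to the contrary that for some
  $c\in(0,1)$ we have $\Delta(\omega_n,e^{nr}\sigma_n)\le(1-c)^2$ for
  infinitely many $n$. We consider only these $n$. Lemma
  \ref{theoSmoothing} gives vectors $\eta_n,\eta_n'$ such that $\eta_n$
  represents $\omega_n$ and
  \begin{align}
    \label{Overlap}
    \scal{\eta_n'}{\cdot\,\eta_n'}\le e^{nr}\sigma_n,
    \qquad
    \abs{\scal{\eta_n}{\eta_n'}}\ge c,
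    \qquad
    \norm{\eta_n'}\le 2.
  \end{align}

  \emph{Step 1: The filter.} Let $\M$ act in the GNS representation of
  $\sigma$, with the cyclic and separating vector $\Omega$. Let $\B$ be
  the algebra of entire analytic elements for the modular group of
  $\sigma$. By the Tomita-Takesaki theory \cite{Takesaki}, $\B$ is a
  $\sigma$-weakly dense unital $*$-subalgebra of $\M$, and for each
  $x\in\B$ there is $x'$ in the commutant of $\M$ with
  $x\Omega=x'\Omega$.

  By Lemma \ref{theoMinorants} for this $\B$, we can choose $k$, an
  element $a\in\mathcal{A}_k$, and a number $r'$ with
  $r<r'<\omega(a)$. Put $b_n:=A_{n-k+1}a\in\M_n$. Choose $\gamma>0$
  with $32\norm{a}\gamma^2/c^2<r'-r$. For a sufficiently large $j$, the
  polynomial
  \begin{align}
    p(t):=\okra{\frac{t+\norm{a}}{\omega(a)+\norm{a}}}^j
  \end{align}
  satisfies $p(\omega(a))=1$ and $\abs{p(t)}\le\gamma$ for
  $-\norm{a}\le t\le r'$.

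  Since $a$ is a finite sum of tensor products of elements of $\B$, we
  have $a\Omega^{\otimes k}=a'\Omega^{\otimes k}$ for some $a'$
  commuting with $\M_k$. Averaging the shifts of $a'$, we get $b_n'$
  commuting with $\M_n$ such that
  $b_n\Omega^{\otimes n}=b_n'\Omega^{\otimes n}$ and
  $\norm{b_n'}\le\norm{a'}$. As $b_n$ and $b_n'$ commute, induction on
  the degree gives
  $p(b_n)\Omega^{\otimes n}=p(b_n')\Omega^{\otimes n}$. Thus for
  $0\le x\in\M_n$,
  \begin{align}
    \label{Filter}
    \sigma_n\okra{p(b_n)xp(b_n)}
    =\norm{p(b_n')x^{1/2}\Omega^{\otimes n}}^2\le C\sigma_n(x),
  \end{align}
  where the constant $C$ depends only on $p$ and $\norm{a'}$.

  \emph{Step 2: The filtered state.} Put $\zeta_n:=p(b_n)\eta_n'$. By
  ergodicity (\ref{Ergodic}) and since $p$ is Lipschitz on
  $[-\norm{a},\norm{a}]$, we have $\norm{p(b_n)\eta_n-\eta_n}\to 0$. So
  by (\ref{Overlap}),
  \begin{align}
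    \norm{\zeta_n}\ge\abs{\scal{\eta_n}{\zeta_n}}
    =\abs{\scal{p(b_n)\eta_n}{\eta_n'}}\ge c/2
  \end{align}
  for large $n$. Consider the states
  $\psi_n:=\scal{\zeta_n}{\cdot\,\zeta_n}/\norm{\zeta_n}^2$ on $\M_n$.
  By (\ref{Overlap}) and (\ref{Filter}), we have
  $\psi_n\le 4Cc^{-2}e^{nr}\sigma_n$. Hence by (D3),
  \begin{align}
    \label{SmallEntropy}
    D(\psi_n\|\sigma_n)\le nr+\log(4C/c^2).
  \end{align}
  On the other hand,
  $\psi_n(\boole{b_n\le r'})\le\gamma^2\norm{\eta_n'}^2/\norm{\zeta_n}^2
  \le 16\gamma^2/c^2$. Since $r'\le\norm{a}$ and $b_n\ge-\norm{a}$, it
  follows that
  \begin{align}
    \label{LargeMean}
    \psi_n(b_n)\ge r'-32\norm{a}\gamma^2/c^2>r.
  \end{align}

  \emph{Step 3: The contradiction.} Let $\psi_{n,i}$ be the restriction
  of $\psi_n$ to the sites $i+1,...,i+k$. These windows split into $k$
  families of disjoint windows. By (\ref{Minorants}), and by (D2) and
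  (D5) applied to each family,
  \begin{align}
    (n-k+1)\psi_n(b_n)=\sum_{i=0}^{n-k}\psi_{n,i}(a)
    \le\frac{1}{k}\sum_{i=0}^{n-k}D(\psi_{n,i}\|\sigma_k)
    \le D(\psi_n\|\sigma_n).
  \end{align}
  For large $n$, this is incompatible with (\ref{SmallEntropy}) and
  (\ref{LargeMean}).
\end{proof}

Now let $W_n$ be universal densities against $\F_n=\klam{\sigma_n}$ and
put
\begin{align}
  \label{Regularized}
  V_n:=(1+W_n)/2,
\end{align}
so that $V_n\ge 1/2$ and $\sigma_n(V_n)\le 1$. This observable is our
counterpart of the universal density of \cite{Debowski23}.

\begin{theorem}
  \label{theoAEP}
  For every $\omega\in\mathbb{E}(\sigma)$, we have
  \begin{align}
    \label{AEP}
    \lim_{n\to\infty}
    \omega\okra{\abs{\frac{1}{n}\log V_n-d_\sigma(\omega)}}=0.
  \end{align}
  Moreover, the Stein lemma holds in the following form.
  \begin{enumerate}
  \item If $r<d_\sigma(\omega)$ then the projections
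    $Q_n:=\boole{V_n\ge e^{nr}}$, which do not depend on $\omega$,
    satisfy $\sigma_n(Q_n)\le e^{-nr}$ and $\omega(Q_n)\to 1$.
  \item If $r>d_\sigma(\omega)$ then all tests with
    $\sigma_n(T_n)\le e^{-nr}$ satisfy $\omega(T_n)\to 0$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Write $d:=d_\sigma(\omega)$. Let $Z_n$ be a random variable with the
  spectral distribution of $n^{-1}\log V_n$ in the state $\omega_n$. By
  Proposition \ref{theoDirect} and (\ref{UniDensity}), the probability
  of $Z_n\ge r$ tends to $1$ for each $r<d$. Together with the Markov
  inequality, this is statement 1. Since $Z_n\ge-\log 2$, we also get
  $\mean(Z_n-d)_-\to 0$.

  Let us restrict $\omega_n$ and $\sigma_n$ to the commutative algebra
  generated by $V_n$. By (D2) and the Jensen inequality,
  \begin{align}
    \omega(\log V_n)\le D(\omega_n\|\sigma_n)+\log\sigma_n(V_n)\le nd.
  \end{align}
  Hence
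  $\mean\abs{Z_n-d}=\mean(Z_n-d)+2\mean(Z_n-d)_-\le 2\mean(Z_n-d)_-\to 0$,
  which is (\ref{AEP}). Finally, let $d<r'<r$. By (\ref{AEP}),
  $\omega(\boole{W_n\ge e^{nr'}})\to 0$. So statement 2 follows from
  (\ref{UniDensity}).
\end{proof}

\section{Applications}
\label{secApplications}

In this section, we show that the relative entropy rate of an ergodic
source can be learned almost surely. Then we show that a finite rate
governs the conversion of an unknown ergodic source into a given one.

\subsection{Strongly consistent estimation}
\label{secEstimation}

The observables $V_n$ act on all $n$ systems jointly and need not
commute for different $n$. To speak of almost sure convergence, we need
a single sequence of outcomes. It turns out that measuring each system
separately is enough for estimation.

A measurement is a countable family $(\Pi_y)_{y\in\mathbb{Y}}$ of
positive elements of $\M$ that sum to $1$. We call it complete if its
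linear span contains a $\sigma$-weakly dense unital $*$-subalgebra of
$\M$. In finite dimension, this is the usual informational
completeness. Complete measurements always exist. Indeed, a countable
$\sigma$-weakly dense subset of $\M$ generates a unital $*$-algebra
spanned by some tests $t_1,t_2,...$, and we may take the elements
$2^{-i}t_i$ and $2^{-i}(1-t_i)$.

Write $\Pi(y_{1:n}):=\Pi_{y_1}\otimes\cdots\otimes\Pi_{y_n}$. A
stationary source $\omega$ induces the law
$P_\omega(y_{1:n}):=\omega(\Pi(y_{1:n}))$ of outcomes $Y_1,Y_2,...$,
which is invariant under the shift $\theta$ of
$\mathbb{Y}^{\mathbb{N}}$. We denote its expectation by $\mean_\omega$.
By a statistic we mean a bounded real function $f$ of $y_{1:k}$ for some
$k$. We put $A_Nf:=N^{-1}\sum_{i<N}f\circ\theta^i$ and
$\hat f:=\sum_{y_{1:k}}f(y_{1:k})\Pi(y_{1:k})\in\M_k$. Then
$\mean_\omega f=\omega(\hat f)$ is continuous in $\omega$. Expanding the
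squares, in which the terms with disjoint windows agree, we see that
\begin{align}
  \mean_\omega(A_Nf)^2=\omega\big((A_N\hat f)^2\big)+O(1/N).
\end{align}
Hence, for any measurement, $P_\omega$ is ergodic if $\omega$ is
ergodic.

Let us call a statistic $f$ conservative if
$\mean_\omega f\le d_\sigma(\omega)$ for all stationary sources
$\omega$. The next lemma is modeled on the fact that the continuous
affine functions strictly below a lower semicontinuous affine function
on a compact convex set are directed upward \cite[Section
I.1]{Alfsen71}.

\begin{lemma}
  \label{theoMaximum}
  For conservative statistics $f,g$ and $\epsilon>0$, there is $N$ such
  that $\max\klam{A_Nf,A_Ng}-\epsilon$ is conservative.
\end{lemma}
\begin{proof}
  Put $u_N(\omega):=\mean_\omega\max\klam{A_Nf,A_Ng}$. These functions
  are continuous, and $u_{2N}\le u_N$ by stationarity. Consider the
  event $B:=\klam{\limsup_NA_N(f-g)>0}$, which satisfies
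  $\theta^{-1}B=B$. By the Birkhoff ergodic theorem,
  \begin{align}
    \label{LimitMax}
    \lim_{N\to\infty}u_N(\omega)
    =\mean_\omega\kwad{f{\bf 1}_B}+\mean_\omega\kwad{g{\bf 1}_{B^c}}.
  \end{align}
  We claim that this limit is at most $d_\sigma(\omega)$. It is clear
  if $t:=P_\omega(B)$ is $0$ or $1$, so let $0<t<1$.

  For $0\le x\in\M_n$, let $P^x$ be the measure on
  $\mathbb{Y}^{\mathbb{N}}$ with
  $P^x(y_{1:m})=\omega(x\otimes\Pi(y_{1:m}))$. The map
  $x\mapsto P^x(B)$ extends to a positive functional dominated by
  $\omega_n$, hence normal. We have $P^{1\otimes x}=P^x$ and
  $P^{x\otimes 1}=P^x\circ\theta^{-1}$. Since $B$ is invariant, the
  formulas $\omega^+(x):=P^x(B)/t$ and $\omega^-(x):=P^x(B^c)/(1-t)$
  define stationary sources with $\omega=t\omega^++(1-t)\omega^-$.
  Taking $x=\Pi(y_{1:n})$, we see that their laws of outcomes are
  $P_\omega(\cdot|B)$ and $P_\omega(\cdot|B^c)$. As the rate is affine,
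  the limit (\ref{LimitMax}) equals
  \begin{align}
    t\,\mean_{\omega^+}f+(1-t)\,\mean_{\omega^-}g
    \le td_\sigma(\omega^+)+(1-t)d_\sigma(\omega^-)=d_\sigma(\omega).
  \end{align}

  It remains to make this uniform. Let $L$ bound $\abs{f}$ and
  $\abs{g}$. The stationary sources with $d_\sigma(\omega)\le L$ form a
  compact set by (\ref{Rate}), Lemma \ref{theoSubstate}, and the
  Tychonoff theorem. The sets
  $\klam{\omega:u_{2^i}(\omega)\ge d_\sigma(\omega)+\epsilon}$ are its
  closed subsets, they decrease with $i$, and their intersection is
  empty. So one of them is empty.
\end{proof}

\begin{theorem}
  \label{theoEstimator}
  For every complete measurement, there are functions
  $\hat d_n:\mathbb{Y}^n\to\mathbb{R}$ such that for every ergodic
  source $\omega$, with a finite or infinite rate,
  \begin{align}
    \lim_{n\to\infty}\hat d_n(Y_{1:n})=d_\sigma(\omega)
    \quad P_\omega\text{-a.s.}
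  \end{align}
\end{theorem}
\begin{proof}
  Apply Lemma \ref{theoMinorants} to the algebra from the definition of
  completeness. Each $a\in\mathcal{A}_k$ is a finite real linear
  combination of the operators $\Pi(y_{1:k})$, so $a=\hat g$ for a
  conservative statistic $g$. Let us list these statistics as
  $g_0,g_1,...$, each one infinitely often. Then
  $\limsup_j\mean_\omega g_j=d_\sigma(\omega)$.

  We construct statistics $\phi_0\le\phi_1\le\ldots$ such that each
  $f_j:=\phi_j+2^{-j}$ is conservative. Let $\phi_0:=-1$. Given
  $\phi_j$, take $N$ from Lemma \ref{theoMaximum} for $f_j$, $g_j$, and
  $\epsilon=2^{-j-1}$, and put
  \begin{align}
    \phi_{j+1}:=\phi_j+(A_Ng_j-A_Nf_j)_+.
  \end{align}
  By stationarity,
  $\mean_\omega\phi_{j+1}=\mean_\omega\max\klam{A_Nf_j,A_Ng_j}-2^{-j}$.
  Therefore
  \begin{align}
    \mean_\omega g_j-2^{-j}\le\mean_\omega\phi_{j+1}
    \le d_\sigma(\omega)-2^{-j-1},
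  \end{align}
  which closes the induction. By the monotone convergence, the limit
  $\phi:=\lim_j\phi_j$ satisfies $\mean_\omega\phi=d_\sigma(\omega)$.

  Let $j(n)$ be the largest $j\le n$ such that $\phi_j$ depends only on
  the first $\lfloor n/2\rfloor$ outcomes. Then $j(n)\to\infty$. We put
  $\hat d_n:=A_{\ceil{n/2}}\phi_{j(n)}$. For each fixed $j$ and all
  large $n$,
  \begin{align}
    A_{\ceil{n/2}}\phi_j\le\hat d_n\le A_{\ceil{n/2}}\phi.
  \end{align}
  Since $P_\omega$ is ergodic, the claim follows by the Birkhoff
  ergodic theorem as $j\to\infty$.
\end{proof}

\subsection{Universal conversion}
\label{secConversion}

A channel is the predual of a normal unital completely positive map.
When the reference states are Gibbs states at a common temperature, the
channels that map one to the other are called Gibbs-preserving. For
known ergodic states of finite-dimensional spin systems, asymptotic
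convertibility is decided by the relative entropy rate
\cite{SagawaOthers21}. With the usual measure-and-prepare construction,
we can now dispense with the finite dimension and with the knowledge of
the input. Let $\sigma'$ be a faithful state on another separable von
Neumann algebra.

\begin{theorem}
  \label{theoConversion}
  Let $\omega'\in\mathbb{E}(\sigma')$. There are channels $\Phi_n$ with
  $\Phi_n(\sigma_n)=\sigma_n'$ such that
  $\norm{\Phi_n(\omega_n)-\omega_n'}\to 0$ for every
  $\omega\in\mathbb{E}(\sigma)$ with
  $d_\sigma(\omega)>d_{\sigma'}(\omega')$. By contrast, if
  $\omega\in\mathbb{E}(\sigma)$ and
  $d_\sigma(\omega)<d_{\sigma'}(\omega')$ then
  $\norm{\Phi_n(\omega_n)-\omega_n'}\to 2$ for all channels with
  $\Phi_n(\sigma_n)=\sigma_n'$.
\end{theorem}
\begin{proof}
  The test that attains $\Delta(\omega_n',e^{nr}\sigma_n')$ satisfies
  $\sigma_n'(T)\le e^{-nr}$. So by statement 2 of Theorem
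  \ref{theoAEP}, $\Delta(\omega_n',e^{nr}\sigma_n')\to 0$ for each
  $r>d_{\sigma'}(\omega')$. By the diagonal argument, the same holds
  for some non-negative $r_n\to d_{\sigma'}(\omega')$ in place of $r$.
  After normalization, Lemma \ref{theoSmoothing} gives states
  $\nu_n\le 2e^{nr_n}\sigma_n'$, for large $n$, with
  $\norm{\nu_n-\omega_n'}\to 0$. Take $V_n$ from (\ref{Regularized})
  and put $Q_n:=\boole{V_n\ge 4e^{nr_n}}$, so that
  $q_n:=\sigma_n(Q_n)\le e^{-nr_n}/4$. Then $\sigma_n'\ge q_n\nu_n$ and
  \begin{align}
    \label{Channel}
    \Phi_n(\psi):=\psi(Q_n)\,\nu_n
    +\psi(1-Q_n)\,\frac{\sigma_n'-q_n\nu_n}{1-q_n}
  \end{align}
  is a channel with $\Phi_n(\sigma_n)=\sigma_n'$. For the remaining $n$
  we use the constant channel. If
  $d_\sigma(\omega)>d_{\sigma'}(\omega')$ then $\omega(Q_n)\to 1$ by
  (\ref{AEP}), which proves the first claim.

  For the second claim, let $d_\sigma(\omega)<r<d_{\sigma'}(\omega')$.
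  Take tests $T_n$ with $\sigma_n'(T_n)\le e^{-nr}$ and
  $\omega'(T_n)\to 1$. The tests $\Phi_n^*(T_n)$ satisfy
  $\sigma_n(\Phi_n^*(T_n))\le e^{-nr}$, so $\Phi_n(\omega_n)(T_n)\to 0$
  by statement 2 of Theorem \ref{theoAEP}.
\end{proof}

Formula (\ref{Channel}) also extracts work. Let $\sigma$ be a Gibbs
state at an inverse temperature $\beta$. Replace $\sigma_n'$ and $\nu_n$
by the Gibbs state and the excited state of a two-level battery with the
gap $nw$, and put $r_n:=\beta w$. Then one channel charges the battery,
with probability tending to $1$, from every
$\omega\in\mathbb{E}(\sigma)$ whose excess free energy per site
$d_\sigma(\omega)/\beta$ is greater than $w$. Watanabe and Takagi
\cite{WatanabeTakagi25} obtained universal work extraction for
memoryless inputs, with further restrictions on the inputs in infinite
dimension. They use the smaller class of thermal operations, so our
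result does not contain theirs.

\section{Examples}
\label{secExamples}

In this section, we spell out the results for infinite-dimensional
Hilbert spaces and we comment on some other choices of the algebra and
of the alternatives.

\subsection{Separable Hilbert space}
\label{secHilbert}

Let $\M$ be the algebra of all bounded operators on a separable Hilbert
space, and let us identify states with density operators. We denote the
von Neumann entropy by $H(\psi)$ and the cross entropy by
$H(\psi\|\sigma):=-\tr\psi\log\sigma=H(\psi)+D(\psi\|\sigma)$. If a
stationary source has $H(\omega_1\|\sigma)<\infty$ then
$H(\omega_n)+D(\omega_n\|\sigma_n)=nH(\omega_1\|\sigma)$. Hence
$\omega\in\mathbb{S}(\sigma)$ and the entropy rate is
\begin{align}
  \label{EntropyRate}
  h(\omega):=\lim_{n\to\infty}\frac{H(\omega_n)}{n}
  =H(\omega_1\|\sigma)-d_\sigma(\omega).
\end{align}
This gives a quantum version of Kieffer's criterion \cite{Kieffer78}.

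\begin{theorem}
  \label{theoKieffer}
  A class of stationary sources with $H(\omega_1)<\infty$ has a
  universal source if and only if there is a density operator $\tau$
  such that $H(\omega_1\|\tau)<\infty$ for all $\omega$ in the class.
\end{theorem}
\begin{proof}
  Given $\tau$, let $\sigma$ be the average of $\tau$ and a faithful
  state. By (D3), the cross entropies with respect to $\sigma$ are
  finite, so Theorem \ref{theoSource} applies. Conversely, if $\rho$ is
  universal then $D(\omega_1\|\rho_1)\le D(\omega_n\|\rho_n)<\infty$
  for large $n$, so we may take $\tau=\rho_1$.
\end{proof}

The same condition suffices for compression at a fixed rate. The
following theorem extends \cite{JHHH98,KaltchenkoYang03} to infinite
dimension.

\begin{theorem}
  \label{theoCompression}
  For each $r>0$, there are projections $Q_n$ of rank at most $e^{nr}$
  such that $\omega(Q_n)\to 1$ for every ergodic source with
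  $H(\omega_1\|\sigma)<\infty$ and $h(\omega)<r$. If an ergodic source
  has $H(\omega_1\|\sigma)<\infty$ and $h(\omega)>r$ then
  $\omega(Q_n)\to 0$ for all projections of rank at most $e^{nr}$.
\end{theorem}
\begin{proof}
  Let $\F_n$ consist of the functionals $\tr(P\,\cdot)$ for the
  projections $P$ of finite rank, so that $\F_n(X)=\tr X$. Take
  universal densities $W_n$ against $(\F_n)$ and put
  $Q_n:=\boole{W_n\ge e^{-nr}}$. Then $\tr Q_n\le e^{nr}$.

  Fix an ergodic $\omega$ with $c:=H(\omega_1\|\sigma)<\infty$ and a
  $\delta>0$. Let $G_n$ be the spectral projection of
  $-n^{-1}\log\sigma_n$ for the interval $[c-\delta,c+\delta]$. The
  Birkhoff ergodic theorem for the measurement in an eigenbasis of
  $\sigma$ gives $\omega(G_n)\to 1$. So for any tests $T_n$, the tests
  $T_n':=G_nT_nG_n$ satisfy $\omega(T_n')-\omega(T_n)\to 0$. Since
  $G_n\le e^{n(c+\delta)}\sigma_n$ and
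  $G_n\sigma_nG_n\le e^{-n(c-\delta)}$, we also have
  \begin{align}
    \label{TraceVsState}
    \tr T_n'\le e^{n(c+\delta)}\sigma_n(T_n),
    \qquad
    \sigma_n(T_n')\le e^{-n(c-\delta)}\tr T_n.
  \end{align}

  Let $h(\omega)+2\delta<r$ and take $T_n$ from Proposition
  \ref{theoDirect} with the exponent $d_\sigma(\omega)-\delta$. Then
  $\tr T_n'\le e^{n(h(\omega)+2\delta)}$ and $\omega(T_n')\to 1$. Hence
  $\omega(Q_n)\to 1$ by (\ref{UniDensity}). If instead
  $h(\omega)>r+2\delta$ and $\tr T_n\le e^{nr}$ then
  $\sigma_n(T_n')\le e^{-n(d_\sigma(\omega)+\delta)}$. Hence
  $\omega(T_n)\to 0$ by statement 2 of Theorem \ref{theoAEP}.
\end{proof}

The finite cross entropy cannot simply be dropped, even classically.
Given finite sets $Q_n\subset\mathbb{N}^n$ and a rapidly growing
sequence $n_j$, put the mass $1/n_j$ on a new symbol that does not occur
in $Q_{n_j}$, and put the remaining mass on one further symbol. The
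resulting memoryless source has an arbitrarily small entropy, whereas
each set $Q_{n_j}$ has probability at most $1/e$.

\begin{example}[modes of light]
  Let $\mathsf{N}$ be the photon number operator and let $\sigma$ be
  proportional to $(\mathsf{N}+1)^{-2}$. Then
  $H(\omega_1\|\sigma)<\infty$ if and only if
  $\tr\omega_1\log(\mathsf{N}+1)<\infty$. In particular, Theorem
  \ref{theoCompression} covers all ergodic sources with a finite mean
  photon number, Gaussian or not, and no bound on this number has to be
  known. Let us also measure each mode, with equal probabilities,
  either by counting photons or by a complete measurement. This is
  again a complete measurement. The photon counts estimate
  $H(\omega_1\|\sigma)$ by the Birkhoff ergodic theorem. Hence, by
  (\ref{EntropyRate}) and Theorem \ref{theoEstimator}, the entropy rate
  of these sources has a strongly consistent estimator.
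\end{example}

\subsection{Other algebras and alternatives}
\label{secOther}

\begin{example}[classical sources]
  Let $\M=L^\infty(\mu)$ for a probability measure $\mu$ on a standard
  Borel space, with $\sigma$ given by $\mu$. Stationary sources are
  then stationary measures with $P_n\ll\mu^n$, and $d_\sigma=-h_\mu$.
  Theorem \ref{theoSource} recovers the existence of a measure that is
  universal in expectation, proved in \cite{Debowski23}.
\end{example}

\begin{example}[composite alternatives]
  Let $\F_n$ be the free states of a resource theory, such as the
  separable states. The Stein exponent of $\omega$ is the supremum of
  those $r$ for which some tests satisfy $\F_n(T_n)\le e^{-nr}$ and
  $\omega(T_n)\to 1$. By Theorem \ref{theoDensity}, the tests
  $\boole{W_n\ge e^{nr}}$ have this property for all
  $\omega\in\mathbb{S}(\sigma)$ whose Stein exponent exceeds $r$. Thus
  any formula for the exponent of a known source, such as the
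  generalized Stein lemma on von Neumann algebras \cite{Gao26}, is
  attained without knowing the source, within $\mathbb{S}(\sigma)$. For
  memoryless sources in finite dimension, a universal result of this
  kind was proved in \cite{LamiRegulaTakagi26}.
\end{example}

\section{Conclusion}
\label{secConclusion}

Starting from D\k{e}bowski's observation that a finite reference measure
can replace a finite alphabet, we have shown that a faithful normal
state on a separable von Neumann algebra can replace a finite dimension.
For stationary sources of a finite relative entropy rate, there is a
universal source and there are universal densities against arbitrary
normal alternatives. For the ergodic ones, the rate is the Stein
exponent against the product reference, it can be estimated almost
surely, and it decides which conversions are possible whenever the two
rates differ.

Several questions remain open. Our densities and estimators come from
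compactness arguments, so it would be useful to have explicit ones
together with bounds on their complexity. The convergence in Theorem
\ref{theoAEP} is in the mean, whereas the almost sure convergence in
Theorem \ref{theoEstimator} concerns a different statistic, for which we
claim no exponential error bound. We do not know whether one measurement
scheme can achieve both on a general algebra. We also do not know
whether the conversion of Theorem \ref{theoConversion} can be carried
out by thermal operations when these are defined. Finally, Theorem
\ref{theoDensity} applies to correlated alternatives, such as
equilibrium states of interacting systems, but it does not identify the
exponent for them. The filtering argument of Proposition
\ref{theoDirect} may help there, provided that the superadditivity in
its last step has a substitute.

\end{document}
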